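# A Characterization of the Laplacian and SDDM Matrix Polynomials that Admit Spectral Sparsifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D-M$ be a Laplacian or SDDM matrix, and let $f$ be a polynomial of degree at most $N$ that is non-negative on $[-1,1]$. Spectral sparsifiers of $Df(D^{-1}M)$ are known when $f(x)=1-\sum_r\gamma_rx^r$ for a probability distribution $\gamma$. We allow coefficients of arbitrary sign and determine which $f$ have sparsifiers on all weighted graphs. Here a sparsifier may be any symmetric matrix with few non-zero entries.

We define $\Gamma_\varepsilon(f)$ as the least cancellation needed to write $f$, up to relative error $\varepsilon$, as a difference of two mixtures of random walk forms. For $\varepsilon\le1/4$, on average $O(\Gamma_\varepsilon^2/\varepsilon^2)$ entries per row suffice for error $2\varepsilon$. Our main result is a converse. If $k\le cn/\log^2n$ entries per row suffice for error $\varepsilon$ on all graphs with at most $n$ vertices, then $\Gamma_{3\varepsilon}\le(k/\varepsilon)^{O(1)}\log N$.

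For graphs of unbounded size and fixed small $\varepsilon$, the exponent $2$ is optimal for every $f$ that satisfies a balance condition, including every even $f$. This holds up to a constant-factor change in $\varepsilon$, a power of $\log N$, and an arbitrarily small loss in the exponent.

Finally, suppose that polynomials of degree $n^{O(1)}$ have nearly linear size sparsifiers on all graphs at every fixed accuracy. Then, after graph-independent preprocessing, such sparsifiers can be computed in nearly linear time for polynomially bounded integer weights.

## 1 Introduction

Spielman and Teng [ST11] showed that every Laplacian is spectrally close to a sparse one. Spielman and Srivastava [SS11] reduced the size to $O(\varepsilon^{-2}n\log n)$, and Batson, Spielman and Srivastava [BSS12] reduced it to $O(\varepsilon^{-2}n)$.

The parallel solver of Peng and Spielman [PS14] sparsifies the two-step matrix $D-MD^{-1}M$ without forming it. Cheng et al. [CCLPT15] treated all matrices $D-D\sum_r\gamma_r(D^{-1}M)^r$ in which $\gamma$ is a probability distribution. Jindal and Kolev [JK15] gave faster sequential and parallel algorithms when $\gamma$ is a mixture of Binomial distributions, and studied what such mixtures can represent. Later work gave density-independent running times [JKPS17] and sparsifiers for long walks on Eulerian digraphs [APPSV23].

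In all these works the target is again a Laplacian or SDDM matrix. Many polynomials in use, such as Chebyshev polynomials and graph filters, have coefficients of both signs. For them even the existence of a sparsifier is in question. Ding, Wei and Ye [DWY25] sample the monomials of a signed filter separately. The error of such sampling scales with the coefficients, which may be exponentially larger than the filter.

On the side of lower bounds, the closest work we know is by Montanaro and Shao [MS24]. They show that estimating an entry of $f(A)$, for a sparse Hermitian $A$, requires a number of classical queries exponential in the approximate degree of $f$. Approximate degree does not govern sparsification: $1-x^N$ has approximate degree of order $\sqrt N$ and sparsifiers of linear size.

We ask the converse of the representation question in [JK15]: must every sparsifiable matrix polynomial come from mixtures of random walks? We show that it must, once we allow differences of mixtures and forms that read a walk at four points.

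## 2 Our Results

We call $D-M$ a *$\mathcal T$-matrix* if $D$ is positive diagonal, $M$ is symmetric and non-negative, and $M\mathbf 1\le D\mathbf 1$. This covers Laplacian and SDDM matrices, with real weights and self-loops allowed. Put $X=D^{-1/2}MD^{-1/2}$. Since $Df(D^{-1}M)=D^{1/2}f(X)D^{1/2}$, it is enough to sparsify $f(X)$. We write $S\approx_\varepsilon F$ for $(1-\varepsilon)F\preceq S\preceq(1+\varepsilon)F$.

Throughout, $f$ is a non-zero polynomial of degree at most $N$, where $N\ge2$, and $f\ge0$ on $[-1,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $s_\varepsilon(f,n)$ be the least $k\ge1$ such that every $\mathcal T$-matrix of dimension $n'\le n$ has a symmetric $S\approx_\varepsilon f(X)$ with at most $kn'$ non-zeros. Let $s_\varepsilon(f)=\sup_ns_\varepsilon(f,n)$. These quantities concern explicit matrices, and not factored or implicit representations.

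### 2.1 Representational Power of Walk Mixtures

The *walk forms* are the polynomials
$$e_r(x)=1-x^r\quad(r\ge1),\qquad q_r(x)=(1+x)(2-x^r-x^{r+1})\quad(r\ge0),$$
and their reflections $e_r(-x)$ and $q_r(-x)$. A *walk mixture* is a finite non-negative combination of walk forms. The *cancellation* $\Gamma_\varepsilon(f)$ is the infimum of all $\Gamma$ for which some walk mixtures $u,v$ satisfy
$$|u-v-f|\le\varepsilon f\quad\text{and}\quad u+v\le\Gamma f\qquad\text{on }[-1,1].\tag{1}$$
The polynomials of [CCLPT15, JK15] are walk mixtures, so their cancellation is at most $1$.

Two further parameters are read directly from $f$.

- The *growth constant* $K(f)$ is the least $K\in[1,\infty]$ such that
$$f(y)\le K\max\Big\{1,\frac{1-|y|}{1-|x|}\Big\}f(x)\qquad\text{whenever }xy\ge0,\ |x|<1,\ |y|\le1.$$
- The *local degree* $d_\varepsilon(f)$ is the least $d\ge1$ with the following property. For every $b\in(-1,1)$, some polynomial $P$ of degree less than $d$ satisfies $|P-f|\le\varepsilon f$ on $I_b=\{x:|x-b|\le(1-|b|)/3\}$.

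**Theorem 2.1 (Characterization).** Let $\varepsilon\in(0,1/4]$ and $n\ge2$. Put $k=s_\varepsilon(f,n)$, $K=K(f)$ and $d=d_{2\varepsilon}(f)$.

(a) $s_{2\varepsilon}(f)\le C\,\Gamma_\varepsilon(f)^2/\varepsilon^2$.

(b) If $k\le cn/\log^2n$, then $K\le Ck$ and $2^d\le Ck\log(2k)$.

(c) If $K<\infty$, then $\Gamma_{3\varepsilon}(f)\le(2^dK/\varepsilon)^C\log N$, and mixtures of degree at most $(2^dKN/\varepsilon)^C$ achieve this bound.

In particular, $k\le cn/\log^2n$ implies $\Gamma_{3\varepsilon}(f)\le(k/\varepsilon)^C\log N$.

The forms $q_r$ cannot be omitted. For example, $f=q_r$ vanishes at both $1$ and $-1$. If (1) used only the forms $e_i(\pm x)$, each would have to vanish at both points, so $u-v$ would be even. This is impossible for large $r$, because $q_r(1-1/r)\ge1$ and $q_r(-1+1/r)\le4/r$.

### 2.2 The Optimal Exponent

Let $m_+$ and $m_-$ be the infima of $f(x)/(1-|x|)$ over $[0,1)$ and $(-1,0]$, respectively. The *imbalance* of $f$ is $\kappa(f)=\max\{m_+/m_-,\,m_-/m_+\}$. Suppose $K(f)<\infty$, so that $m_\pm>0$. Then $\kappa(f)=1$ if $f$ is even, and $\kappa(f)=O(1)$ if $f(x)\ge c(1-|x|)f(0)$ on $[-1,1]$.

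**Theorem 2.2 (Optimal Exponent).** For every $\theta\in(0,1)$ there is $C_\theta\ge2$ with the following property. If $0<\varepsilon\le1/(2C_\theta)$ and $k=s_\varepsilon(f)<\infty$, then
$$\Gamma_{C_\theta\varepsilon}(f)\le C_\theta\,\kappa(f)\,(1+\varepsilon\sqrt k)\,(k/\varepsilon)^\theta\log N\qquad\text{and}\qquad\kappa(f)\le C(1+\varepsilon\sqrt k).$$

Fix $\theta$ and $\varepsilon$, and write $\Gamma=\Gamma_{C_\theta\varepsilon}(f)$. When the imbalance is bounded, the theorem gives $k=\Omega((\Gamma/\log N)^{2-4\theta})$. Thus the exponent in Theorem 2.1(a) is optimal for such $f$. For arbitrary $f$ it gives $k=\Omega((\Gamma/\log N)^{1-\theta})$. We do not determine the exact exponent for highly imbalanced $f$.

### 2.3 Spectral Sparsification in Nearly Linear Time

For a given degree bound, the best pair in (1) solves a semidefinite program, since (1) says that three univariate polynomials are non-negative on an interval. This program does not involve the graph. We treat finding and rounding the mixtures as preprocessing and do not count its cost. Running times count arithmetic operations.

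**Theorem 2.3 (Signed Matrix Polynomials).** Let $u,v$ be walk mixtures of degree $n^{O(1)}$ that satisfy (1) with $\varepsilon\in(0,1/4]$. Let $D-M$ be a $\mathcal T$-matrix of dimension $n$, where $D$ and $M$ have $m$ non-zeros in total, all integers of size $n^{O(1)}$. A randomized algorithm outputs, with high probability, a matrix $S\approx_{2\varepsilon}f(X)$ with $n\cdot\mathrm{poly}(\Gamma/\varepsilon,\log n)$ non-zeros. It runs in time $m\cdot\mathrm{poly}(\Gamma/\varepsilon,\log n)$.

### 2.4 Consequences

**Corollary 2.4 (Nearly Linear Size).** Let $f_n$ be non-zero polynomials of degree $n^{O(1)}$ that are non-negative on $[-1,1]$. The following statements are equivalent, where each is required for every fixed $\varepsilon\in(0,1/4]$.

1. $s_\varepsilon(f_n,n)\le\log^{O(1)}n$.
2. $K(f_n)\le\log^{O(1)}n$ and $d_\varepsilon(f_n)=O(\log\log n)$.
3. $\Gamma_\varepsilon(f_n)\le\log^{O(1)}n$.

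When they hold, the algorithm of Theorem 2.3 computes such sparsifiers in time $m\log^{O(1)}n$ after preprocessing, for integer weights of size $n^{O(1)}$.

The implications $1\Rightarrow2\Rightarrow3\Rightarrow1$ are parts (b), (c) and (a) of Theorem 2.1. Part (c) also supplies mixtures of degree $n^{O(1)}$.

**Corollary 2.5 (Dichotomy for a Fixed Polynomial).** Let $\varepsilon\in(0,1/4]$. If $f$ has no zero in $(-1,1)$ and at most simple zeros at $\pm1$, then $s_\varepsilon(f)=O_f(\varepsilon^{-2})$. Otherwise $s_\varepsilon(f,n)\ge cn$.

Appendix A proves this corollary and an exponential lower bound for Chebyshev polynomials.

## 3 Background on Spectral Sparsification

### 3.1 Prior Algorithms

Let $\eta\in(0,1)$, and let $F=\sum_i\pi_iz_iz_i^T$ with $\pi_i\ge0$ and $z_i\in\mathbb R^n$.

**Theorem 3.1** [BSS12]. A non-negative combination of $O(n/\eta^2)$ of the matrices $z_iz_i^T$ is an $\eta$-approximation of $F$.

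**Theorem 3.2** [SS11, Tro12]. Suppose $(z_i^Ta)^2\le\lambda_i\,a^TFa$ for all $i$ and $a$. Draw $\lceil C\eta^{-2}\log n\sum_i\pi_i\lambda_i\rceil$ terms independently, with probabilities proportional to $\pi_i\lambda_i$, and weight them so that their sum has mean $F$. With high probability this sum is an $\eta$-approximation of $F$.

**Theorem 3.3** [APPSV23]. Let $D-M$ be a Laplacian with $m$ non-zeros and integer weights of size $n^{O(1)}$, and let $r\le n^{O(1)}$. In time $m\cdot\mathrm{poly}(1/\eta,\log n)$ one can compute a non-negative matrix $X_r$ with $n\cdot\mathrm{poly}(1/\eta,\log n)$ non-zeros such that, with high probability,
$$|a^T(X_r-X^r)b|\le\eta\sqrt{a^T(I-X^{2r})a}\,\sqrt{b^T(I-X^{2r})b}\qquad\text{for all }a,b.\tag{2}$$

Symmetrizing $X_r$ preserves (2), so we take it to be symmetric. By (2), it fixes the vector $D^{1/2}\mathbf 1$.

### 3.2 Signed Matrices

A symmetric matrix $Z$ is *admissible* if $|Z|w\le w$ for some positive vector $w$, where $|Z|$ is the entrywise absolute value. For every $\mathcal T$-matrix, both $X$ and $-X$ are admissible. The next lemma is Gremban's reduction [Gre96].

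**Lemma 3.4 (Lifting).** For every admissible $Z$ there is a Laplacian of twice the dimension, with normalized matrix $X$, such that $f(Z)=U^Tf(X)U$ for all $f$. Here $U=\frac1{\sqrt2}\binom{I}{-I}$.

*Proof.* Write $Z=Z^+-Z^-$, with entrywise positive and negative parts. Choose a diagonal $\Delta\ge0$ with $(|Z|+2\Delta)w=w$, and set
$$X=\begin{pmatrix}Z^++\Delta&Z^-+\Delta\\Z^-+\Delta&Z^++\Delta\end{pmatrix}.$$
This matrix is non-negative and fixes $(w,w)$, so it comes from a Laplacian with $D=\mathrm{diag}(w,w)^2$. Finally, $XU=UZ$ and $U^TU=I$. ∎

If $S\approx_\varepsilon f(X)$, then $U^TSU\approx_\varepsilon f(Z)$, and $U^TSU$ has no more non-zeros than $S$. With $k=s_\varepsilon(f,n)$ we obtain:

> $(\ast)$ For every admissible $Z$ of dimension $n'\le n/2$, the matrix $f(Z)$ has an $\varepsilon$-sparsifier with at most $2kn'$ non-zeros.

Our lower bounds use only $(\ast)$. This property is unchanged when $f(x)$ is replaced by $f(-x)$.

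## 4 Spectral Sparsification of Walk Mixtures

This section contains the two upper bounds.

*Proof of Theorem 2.1(a).* By Lemma 3.4 we may assume that $D-M$ is a Laplacian. Scale it so that $\mathrm{tr}\,D=1$, and let $V_0,V_1,\dots$ be the stationary random walk. For a vertex function $a$ we have $\mathbb E[a(V_i)a(V_j)]=a^TD(D^{-1}M)^{|i-j|}a$. Expanding squares gives
$$\mathbb E\,(a(V_0)-a(V_r))^2=2a^TD\,e_r(D^{-1}M)\,a,$$
$$\mathbb E\,(a(V_0)+a(V_1)-a(V_{r+1})-a(V_{r+2}))^2=2a^TD\,q_r(D^{-1}M)\,a.$$
Replacing $a(V_i)$ by $(-1)^ia(V_i)$ gives the reflected forms. Hence every walk mixture, evaluated at $X$, is a sum of matrices $zz^T$ in which $z$ has at most four non-zeros.

Let $u,v,\Gamma$ satisfy (1), which forces $\Gamma\ge3/4$. Apply Theorem 3.1 to $u(X)$ and $v(X)$ with $\eta=\varepsilon/\Gamma$, and let $S$ be the difference of the results. Then $S$ has $O(n/\eta^2)$ non-zeros, and
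$$\pm(S-f(X))\preceq\varepsilon f(X)+\eta\,(u+v)(X)\preceq2\varepsilon f(X).\tag{3}$$
This proves the bound. ∎

For the algorithm, split each of $u,v$ into four parts, according to the family of the form and whether it is reflected. Apply Lemma 3.4 to $X$ or $-X$ and double the weights, which keeps them integral. It then suffices to treat an unreflected part on a Laplacian.

Scale the coefficients $c_r$ of this part to have sum $1$, and put $Y=\sum_rc_rX^r$. Since $q_r=(1+x)^2(1-x^r)+1-x^2$, the target is either $I-Y$ or
$$F=(I+X)(I-Y)(I+X)+I-X^2.$$
Step 4 below adapts the path sampling of [CCLPT15].

> **Algorithm 1** (one part, accuracy $O(\eta)$).
>
> 1. In preprocessing, round every $r\ge1$ down to an $r'\ge r/(1+\eta)$ of the same parity, leaving $O(\eta^{-1}\log n)$ distinct values.
> 2. Compute $Y'=\sum_rc_rX_{r'}$ by Theorem 3.3, using $I$ for the term $r=0$. If the target is $I-Y$, return $I-Y'$.
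> 3. Compute $M'=D^{1/2}X_1D^{1/2}$ and $M''=D^{1/2}Y'D^{1/2}$.
> 4. Apply Theorem 3.2 to the paths $(i',i,j,j')$, with
> $$z=\mathbf 1_{i'}+\mathbf 1_i-\mathbf 1_j-\mathbf 1_{j'},\quad\pi=\frac{M'_{i'i}M''_{ij}M'_{jj'}}{2D_{ii}D_{jj}},\quad\lambda=\frac3{M'_{i'i}}+\frac3{M''_{ij}}+\frac3{M'_{jj'}}.$$
> 5. Multiply the result on both sides by $D^{-1/2}$ and return it.

*Proof of Theorem 2.3.* We have $0\le|x|^{r'}-|x|^r\le\eta(1-|x|^{r'})$, so Step 1 changes $1-x^r$ by a factor $1\pm O(\eta)$. By (2) and the inequality $1-x^{2r}\le2(1-x^r)$, it follows that $I-Y'\approx_{O(\eta)}I-Y$.

For the second target put $E=X_1-X$. Inequality (2) gives
$$\|Ea\|^2\le\eta^2a^T(I-X^2)a,\qquad|a^TXEa|\le\eta\,a^T(I-X^2)a.$$
Thus $I-X_1^2\approx_{3\eta}I-X^2$ and $\|(I-Y)^{1/2}Ea\|^2\le2\eta^2a^TFa$. By the triangle inequality,
$$F'=(I+X_1)(I-Y')(I+X_1)+I-X_1^2\approx_{O(\eta)}F.$$

Both $M'$ and $M''$ have row sums $D\mathbf 1$. With $\bar a=D^{-1}M'a$, averaging over $i'$ and $j'$ yields
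$$\sum\pi\,(z^Ta)^2=\frac12\sum_{i,j}M''_{ij}(a_i+\bar a_i-a_j-\bar a_j)^2+\sum_{i,i'}M'_{ii'}(a_{i'}-\bar a_i)^2.$$
The right side is the quadratic form of $D^{1/2}F'D^{1/2}$. Moreover,
$$z^Ta=(a_i+\bar a_i-a_j-\bar a_j)+(a_{i'}-\bar a_i)-(a_{j'}-\bar a_j).$$
The squares of these three terms occur in the quadratic form with weights $M''_{ij}$, $M'_{ii'}$ and $M'_{jj'}$. Hence the bounds $\lambda$ are valid.

We have $\sum\pi\lambda=\frac32(\mathrm{nnz}(M'')+2\,\mathrm{nnz}(M'))$. To draw a path, pick uniformly a pair consisting of one of its three positions and a non-zero entry for that position. Then complete the path by random steps. This gives the stated time and size. Taking $\eta=c\varepsilon/\Gamma$ and arguing as in (3) finishes the proof. ∎

## 5 Two Obstructions to Sparsification

We turn to Theorem 2.1(b). In this section $\varepsilon\le1/4$ and $k=s_\varepsilon(f,n)$.

### 5.1 The Growth Constant

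The first construction places a copy of $f(Y)$ inside a large block whose other eigenvalues all equal $f(x)$. We use it again in Section 7. Let $\Pi=\mathbf 1\mathbf 1^T/\ell\in\mathbb R^{\ell\times\ell}$.

**Lemma 5.1 (Embedding).** Let $|x|<1$, and let $a,\varrho\ge0$ satisfy $a+\varrho\le1$. Let $Y=aI+\varrho A$, where $A$ is symmetric and stochastic. If $0\le x\le a$, put $p=1$. Otherwise assume $a+\varrho<1$ and put
$$p=\frac{(1-|x|)(1-a-\varrho)}{4(|x-a|+1-a)^2}.$$
Then, for every $\ell\ge1$, the matrix
$$F=f(x)I+p\,\Pi\otimes(f(Y)-f(x)I)$$
is a principal submatrix of $f(Z)$ for an admissible $Z$ of at most twice its dimension.

*Proof.* Take the unit vector $v=(\sqrt{p/\ell}\,\mathbf 1,\sqrt{1-p})\in\mathbb R^{\ell+1}$, and set $Z=xI+vv^T\otimes(Y-xI)$. Then $f(Z)=f(x)I+vv^T\otimes(f(Y)-f(x)I)$, whose first $\ell$ block rows and columns form $F$.

If $0\le x\le a$, the absolute row sums of $Z$ are at most $x+(a-x)+\varrho\le1$.

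Otherwise put $\alpha=1-|x|$, $\beta=1-a-\varrho$ and $t=|x-a|+1-a$. The number $t$ bounds $\alpha$, $\beta$ and the absolute row sums of $Y-xI$. Hence $pt\le\min(\alpha,\beta)/4$ and $\sqrt p\,t=\sqrt{\alpha\beta}/2$. Let $w$ equal $1$ on the first $\ell$ blocks and $\sqrt{\ell\alpha/\beta}$ on the last.

On the first $\ell$ blocks, $(|Z|w)_i/w_i\le|x|+\alpha/4+\alpha/2\le1$. The last diagonal block is $Y-p(Y-xI)$, so there the ratio is at most $1-\beta+\beta/4+\beta/2\le1$. ∎

**Lemma 5.2.** If $n\ge100k$, then $K(f)\le384k$.

*Proof.* By reflection, consider $x\in[0,1)$ and $y\in[0,1]$. Apply Lemma 5.1 with the scalar $Y=a=y$ and $\ell=\lceil24k\rceil$. Then $p\ge\frac1{16}\min\{1,\frac{1-x}{1-y}\}$, and $F=f(x)(I-\Pi)+\beta\Pi$ for some $\beta\ge pf(y)$.

By $(\ast)$, there is $S\approx_\varepsilon F$ with at most $4k\ell$ non-zeros. Since $S$ is positive semidefinite, its entries are bounded by its largest diagonal entry, which is at most $\frac32(f(x)+\beta/\ell)$. Therefore
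$$\beta\ell/2\le\mathbf 1^TS\mathbf 1\le6k\ell f(x)+6k\beta\le6k\ell f(x)+\beta\ell/4.$$
It follows that $pf(y)\le24kf(x)$. ∎

### 5.2 The Local Degree

Montanaro and Shao [MS24] turn a dual polynomial into a tridiagonal matrix and use it as a Feynman clock. We follow this idea, with a dual for relative error and a clock that applies Hadamard gates. Confining the spectrum to $I_b$ keeps the resulting matrix admissible.

**Lemma 5.3.** If $d_{2\varepsilon}(f)>d\ge1$, then there is an admissible $Z$ of dimension $(d+1)2^d$ such that every $S\approx_\varepsilon f(Z)$ has at least $\frac34\cdot4^d$ non-zeros.

*Proof.* Fix an interval $I_b$ on which no polynomial of degree less than $d$ has relative error at most $2\varepsilon$. Each point of $I_b$ confines the $d$ coefficients to a closed slab, and any $d$ of these slabs have a compact non-empty intersection. By Helly's theorem, approximation already fails on some $d+1$ points $x_0,\dots,x_d$.

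Put $\nu_i=\prod_{j\ne i}(x_i-x_j)^{-1}$, rescaled so that $\sum_i|\nu_i|=1$. The value vectors of polynomials of degree less than $d$ form the hyperplane $\nu^\perp$. Hence
$$\Big|\sum_i\nu_if(x_i)\Big|>2\varepsilon\Lambda,\qquad\text{where }\Lambda=\sum_i|\nu_i|f(x_i).$$

The Lanczos process gives a symmetric tridiagonal matrix $T$, indexed by $0,\dots,d$, with eigenvalues $x_i$ and unit eigenvectors satisfying $\phi_i(0)^2=|\nu_i|$. Since $(T^r)_{0d}=0$ for $r<d$, the vector $(\phi_i(0)\phi_i(d))_i$ is a multiple of $\nu$. The identity $\sum_i\phi_i(d)^2=1$ forces it to be $\pm\nu$. Thus
$$f(T)_{00}=f(T)_{dd}=\Lambda,\qquad|f(T)_{0d}|>2\varepsilon\Lambda.$$

Let $H_i$ apply $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to the $i$th factor of $(\mathbb R^2)^{\otimes d}$. Set
$$V=\mathrm{diag}(I,\,H_1,\,H_1H_2,\,\dots,\,H_1\cdots H_d),\qquad Z=V(T\otimes I)V^T.$$
The non-zero blocks of $Z$ are $T_{ii}I$ and $T_{i-1,i}H_i$. By Cauchy–Schwarz, its absolute row sums are at most $|b|+\sqrt5\,\|T-bI\|\le1$. So $Z$ is admissible.

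The blocks $f(Z)_{00}$ and $f(Z)_{dd}$ equal $\Lambda I$. Hence $S\approx_\varepsilon f(Z)$ implies $\|S_{0d}-f(Z)_{0d}\|\le\varepsilon\Lambda$, and the squared Frobenius norm of this difference is at most $2^d\varepsilon^2\Lambda^2$. Every entry of $f(Z)_{0d}=f(T)_{0d}H_1\cdots H_d$ has square larger than $4\varepsilon^2\Lambda^22^{-d}$. Therefore at most $4^d/4$ entries of $S_{0d}$ vanish. ∎

*Proof of Theorem 2.1(b).* Lemma 5.2 bounds $K$. Let $d'$ be the least positive integer with $2^{d'}>3k(d'+1)$. Then $2^{d'}\le Ck\log(2k)$, and $2(d'+1)2^{d'}\le Ck\log^2(2k)\le n$. If $d_{2\varepsilon}(f)>d'$, then Lemma 5.3 contradicts $(\ast)$. ∎

## 6 Representational Power of Walk Mixtures

We now assemble local approximations of $f$ into a difference of walk mixtures. Patching local approximations with smooth cutoffs is a standard method; see for instance [GSLW19]. Our cutoffs are Binomial tails, and the main task is to bound the coefficients relative to $f$ at every scale.

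Assume $K=K(f)<\infty$. Put $\xi(x)=\log\frac{1+x}{1-x}$ and $\tau=\log\frac43$. Both $\log(1+x)$ and $\log(1-x)$ are $1$-Lipschitz functions of $\xi$. For $b\in[0,1)$ define
$$\omega_b(x)=(1+x)\min\Big\{1,\frac{1-x}{1-b}\Big\},\qquad\hat f(b)=\inf_{|x|<1}\frac{f(x)}{\omega_b(x)},\qquad\rho_b(z)=1+\frac{|1-z|}{1-b}.$$
Apply the definition of $K$ directly for points on the same side of $0$, and through the point $0$ otherwise. For $x,y\in(-1,1)$ this gives
$$\|f\|_\infty\le\frac{K^2f(x)}{1-|x|},\qquad f(y)\le K^2e^{|\xi(x)-\xi(y)|}f(x),\qquad\frac{f(b)}{2K^2}\le\hat f(b)\le f(b).\tag{4}$$
We also use two properties of $q_r$ on $[-1,1]$. For an absolutely convergent series $G=\sum_rc_rx^r$,
$$(1+x)^2G(x)=2G(1)(1+x)-\sum_rc_rq_r(x),\qquad q_r(x)\le(1+x)\min\{4,(2r+1)(1-x)\}.\tag{5}$$
Note that $1+x=e_1(-x)$ is a walk form.

**Lemma 6.1 (Gluing).** Let $\varepsilon\in(0,1/2]$, $w\ge\tau$, $B\ge1$, $d\ge1$ and $Q\ge4$. Suppose that $f$ has the following property, and that its reflection $f(-x)$ has it too. For every $b\in[0,1)$ there is a function $P$, real on the real axis and analytic near the disc $|z|\le1+(1-b)/Q$, such that

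(i) $|P(x)-f(x)|\le\varepsilon f(x)$ whenever $|\xi(x)-\xi(b)|\le w$;

(ii) $|P(z)|\le B\hat f(b)\rho_b(z)^d$ on the disc.

Put $\lambda=d+w^{-1}\log(2BK/\varepsilon)$. Then
$$\Gamma_{3\varepsilon/2}(f)\le CBQ^2e^{C\lambda}\,\big(w+\log(NK/\varepsilon)\big),$$
and mixtures of degree at most $(BQNKe^{\lambda+w}/\varepsilon)^C$ achieve this bound.

*Proof.* **Step 1: local approximations.** Define $b_j$ by $\xi(b_j)=j\tau$. Let $J$ be the least positive integer with $e^w(1-b_J)\le\varepsilon/(N^4K^2)$. Then $J=O(w+\log(NK/\varepsilon))$. For $0\le j<J$, let $P_j$ be the function supplied at $b_j$.

Let $P_J$ be the tangent line of $f$ at $1$. Markov's inequality gives $\|f''\|_\infty\le N^4\|f\|_\infty$. So for $\xi(x)\ge J\tau-w$, inequality (4) gives
$$|P_J(x)-f(x)|\le N^4K^2(1-x)f(x)\le\varepsilon f(x).$$
At the points $b_J$ and $b_{J+1}$, the hypotheses imply $f\le2^{d+1}B\hat f(b_J)$. These points are at least $(1-b_J)/7$ apart. Hence the line $P_J$ also satisfies (ii) once $B$ is multiplied by $C2^d$. We make this change, which does not affect the claimed bounds.

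For $-J\le j<0$, define $P_j$ by reflection.

**Step 2: Binomial cutoffs.** Let $L=\lceil C_0\lambda\rceil\ge d+2$, where $C_0$ is a large constant. For $s\in\mathbb Z+\frac12$ with $|s|<J$, put
$$p_s(z)=\frac{1+z}{1+z+e^{s\tau}(1-z)},\qquad\Phi_s=\sum_{i=L}^{2L-1}\binom{2L-1}{i}p_s^i(1-p_s)^{2L-1-i}.$$
Set $\Phi_{-J-1/2}=1$, $\Phi_{J+1/2}=0$ and $\psi_j=\Phi_{j-1/2}-\Phi_{j+1/2}$. On $[-1,1]$ the functions $\psi_j$ are non-negative, sum to $1$, and satisfy $\psi_{-j}(-x)=\psi_j(x)$. Define $g=\sum_{|j|\le J}\psi_jP_j$.

Fix $x\in(-1,1)$ and put $\Delta_j=|\xi(x)-j\tau|$. Call $j$ *far* if $\Delta_j>w$, except when $j=J$ and $x>b_J$, or $j=-J$ and $x<b_{-J}$. If $j$ is not far, then $|P_j(x)-f(x)|\le\varepsilon f(x)$.

For $p\le1/2$ the Binomial tail above is at most $(4p(1-p))^L$. For far $j$, apply this to $\Phi_{j-1/2}$ or to $1-\Phi_{j+1/2}$. Since $\Delta_j\ge\tau$, we obtain
$$\psi_j(x)\le\cosh(\Delta_j/4)^{-2L}\le e^{-cL\Delta_j}.$$
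By (ii) and (4),
$$|P_j(x)-f(x)|\le2BK^2e^{\Delta_j}(2e^{\Delta_j})^df(x).$$
For large $C_0$, the far terms therefore contribute at most $CBK^2e^{-cLw/2}f(x)\le\varepsilon f(x)/4$. By continuity, $|g-f|\le\frac54\varepsilon f$ on $[-1,1]$.

**Step 3: coefficients.** By reflection, consider $j\ge0$. Write $\delta=1-b_j$ and $\rho=\rho_{b_j}(z)$, and let $|z|\le1+\delta/Q$. Take $s=j\pm\frac12$ with $s<J$, and put $t=e^{s\tau}$. Then $t\delta\in[0.86,2.31]$.

The denominator of $p_s$ is $W=(1+t)-(t-1)z$. It satisfies
$$|W|\ge2\min(1,t)-|t-1|\delta/4\ge1,\qquad t|1-z|\le|W|+3\le4|W|.$$
Hence $\rho\le6|W|$, $|1-p_s|\le4$ and $|p_s|\le\min\{3,6|1+z|/\rho\}$. It follows that $|\Phi_s(z)|\le(96|1+z|/\rho)^L$.

Since $L\ge d+2$, the function $G_j=\psi_jP_j/(1+z)^2$ is analytic on the disc, and
$$|G_j(z)|\le A\hat f(b_j)\rho^{-2},\qquad\text{where }A=Be^{CL}.$$
The integral of $\rho^{-2}$ over the boundary circle is $O(\delta)$. So Cauchy's formula bounds the Taylor coefficients of $G_j$ by
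$$|c_{j,r}|\le CA\hat f(b_j)\,\delta\,(1+\delta/Q)^{-r}.\tag{6}$$

**Step 4: cancellation.** Expand $\psi_jP_j=(1+x)^2G_j$ by (5). From (5) and (6),
$$\sum_r|c_{j,r}|\,q_r(x)\le CAQ^2\hat f(b_j)\,\omega_{b_j}(x)\le CAQ^2f(x).$$

The remaining term $2G_j(1)(1+x)$ vanishes for $j<J$ and equals $f(1)(1+x)/2$ for $j=J$. By (ii), $f(1)\le B\hat f(b_J)$. This gives $f(1)(1+x)\le Bf(x)$ for $x\le b_J$. On $[b_J,1]$, the line $P_J$ is at least $f(1)/(2B)$ at both ends, so $f\ge P_J/2\ge f(1)/(4B)$ there. The remaining term is thus at most $4Bf$ everywhere.

Finally, discard all terms with $r>R$. Since $\hat f(b_j)(1-x^2)\le2f(x)$, inequalities (5) and (6) show that this changes $g$ by at most
$$CJA\,f(x)\sum_{r>R}r\,\big(1+(1-b_J)/Q\big)^{-r}.$$
This is at most $\varepsilon f(x)/4$ for an $R$ of the stated size. Collect the terms with positive coefficients into $u$ and the others into $-v$. Then $|u-v-f|\le\frac32\varepsilon f$ and $u+v\le CJAQ^2f$. ∎

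*Proof of Theorem 2.1(c).* Let $b\in[0,1)$. Evaluating $\xi$ at the ends of $I_b$ shows that
$$\{x:|\xi(x)-\xi(b)|\le\tau\}\subseteq I_b\subseteq\{x:|\xi(x)-\xi(b)|\le\log2\}.$$
Let $P$ have degree less than $d$ and relative error at most $2\varepsilon$ on $I_b$. By (4), $|P|\le8K^4\hat f(b)$ on $I_b$.

By Bernstein's growth lemma, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^d$ on $\mathbb C$. Rescaling to $I_b$ gives $|P(z)|\le8K^4\hat f(b)(7\rho_b(z))^d$. The same argument applies to $f(-x)$. Now use Lemma 6.1 with accuracy $2\varepsilon$, $w=\tau$, $Q=4$ and $B=8K^47^d$. ∎

## 7 The Optimal Exponent

For Theorem 2.2 we need more economical local approximations, and we read them off a sparsifier. The argument is a symmetrization on the Boolean cube in the spirit of [MP69], with Binomial weights. In this section $\varepsilon\le1/4$ and $k=s_\varepsilon(f)<\infty$. By Lemma 5.2 we have $K\le384k$, and so $f>0$ on $(-1,1)$.

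**Lemma 7.1 (Binomial Symmetrization).** Let $x,a,\varrho,p$ be as in Lemma 5.1, with $\varrho>0$, and put $H=f(x)/p$. There is a real polynomial $G$ such that
$$|G-f|\le2\varepsilon(f+H)\ \text{ on }[a-\varrho,a+\varrho],\qquad|G(z)|\le H(1+3\varepsilon\sqrt k)\ \text{ for }|z-a|\le\varrho.$$

*Proof.* In Lemma 5.1 let $A$ be the random walk matrix of the cube $\{0,1\}^h$. The matrix $F$ has dimension $n=\ell2^h$, and by $(\ast)$ it has a sparsifier $S$ with at most $4kn$ non-zeros.

We have $\|F-f(x)I\|_{\mathrm F}^2\le\|f\|_\infty^2\,n/\ell$. Also $S-F=F^{1/2}EF^{1/2}$ with $\|E\|\le\varepsilon$, so Hölder's inequality gives $\|S-F\|_{\mathrm F}\le\varepsilon\|F\|_{\mathrm F}$. Hence $S'=S-f(x)I$ satisfies $\|S'\|_{\mathrm F}\le(\varepsilon f(x)+o(1))\sqrt n$ as $\ell\to\infty$. It has at most $5kn$ non-zeros, so for large $\ell$,
$$\frac1n\sum_{i,j}|S'_{ij}|\le3\varepsilon f(x)\sqrt k.$$

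Let $\mathrm{dist}(i,j)$ be the Hamming distance between the cube coordinates of $i$ and $j$. Define
$$G(a+\varrho s)=f(x)+\frac1{pn}\sum_{i,j}S'_{ij}\,s^{\mathrm{dist}(i,j)}.$$
The bound on the disc follows from the previous display.

For $s\in[-1,1]$, form a set $\Sigma$ by including each of the $h$ coordinates independently with probability $(1-s)/2$. Let $\chi=\mathbf 1\otimes\chi_\Sigma$, where $\chi_\Sigma$ is the corresponding character. Then $\mathbb E[\chi_i\chi_j]=s^{\mathrm{dist}(i,j)}$, and $\chi$ is an eigenvector of $F$ with eigenvalue
$$(1-p)f(x)+p\,f\big(a+\varrho(1-2|\Sigma|/h)\big).$$
Taking expectations in $|\chi^T(S-F)\chi|\le\varepsilon\chi^TF\chi$ gives
$$|G(a+\varrho s)-\bar f(s)|\le\varepsilon(H+\bar f(s)),\qquad\text{where }\bar f(s)=\mathbb E\,f\big(a+\varrho(1-2|\Sigma|/h)\big).$$
The function $\bar f$ is a Bernstein polynomial, so it converges uniformly to $f(a+\varrho s)$ as $h\to\infty$. Choose $h$ so that the difference is at most $\varepsilon H/2$. ∎

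*Proof of Theorem 2.2.* First take $a=0$ and $\varrho=1/2$, so that $p\ge(1-|x|)/32$. Lemma 7.1 at the point $0$ gives $f(0)\le C(1+\varepsilon\sqrt k)f(x)/(1-|x|)$ for all $|x|<1$. Since $m_\pm\le f(0)$, this proves the bound on $\kappa=\kappa(f)$.

Fix $w\ge1$, and let $c_w,C_w$ denote constants that depend only on $w$. We verify the hypotheses of Lemma 6.1 at a point $b\in[0,1)$. The argument for $f(-x)$ is the same.

Put $\zeta=(z-b)/(1-bz)$. On the real interval, $\zeta=\tanh((\xi(z)-\xi(b))/2)$. The set $|\zeta|\le\tanh w$ is therefore a disc $|z-a|\le\varrho$ whose real diameter is $\{y:|\xi(y)-\xi(b)|\le2w\}$. Here $a\ge0$, and both $1-a$ and $1-a-\varrho$ are within a factor $e^{2w}$ of $1-b$.

Let $\Omega=[0,1)$ if $\xi(b)>w$, and $\Omega=(-1,1)$ otherwise. Put $\mu=\inf_\Omega f/\omega_b$. The infimum of $f/\omega_b$ over $(-1,0]$ equals $m_-$, and its infimum over $[0,1)$ is at most $m_+\le\kappa m_-$. Hence $\mu\le\kappa\hat f(b)$.

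Choose $x\in\Omega$ with $f(x)\le2\mu\,\omega_b(x)$. The number $p$ of Lemma 5.1 satisfies $p\ge c_w\omega_b(x)$, as three cases show.

- If $0\le x\le a$, then $p=1$.
- If $x>a$, then $p\ge c_w(1-x)/(1-b)$.
- If $x<0$, then $\xi(b)\le w$, so $1-b\ge e^{-w}$ and $p\ge c_w(1+x)$.

Thus $H\le C_w\mu$. Every $y$ in the window $|\xi(y)-\xi(b)|\le w$ lies in $\Omega$ and has $\omega_b(y)\ge e^{-2w}$, so $H\le C_wf(y)$. The polynomial $G$ of Lemma 7.1 therefore has relative error at most $C_w\varepsilon$ on this window.

Expand $G$ in powers of $\zeta$. Let $P$ be the sum of the terms of degree less than $Q=\lceil4e^w\log(k/\varepsilon)\rceil$. By Cauchy's estimate, the $i$th coefficient is at most $H(1+3\varepsilon\sqrt k)\coth^iw$ in absolute value. On the window $|\zeta|\le\tanh(w/2)$, and
$$\tanh(w/2)\coth w\le1-e^{-w}/2.$$
So the truncation error there is at most $C_wH\sqrt k\,(\varepsilon/k)^2\le C_w\varepsilon f$. This gives (i) with accuracy $C_w\varepsilon$.

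For $|z|\le1+(1-b)/Q$ we have
$$|\zeta|^2-1=\frac{(|z|^2-1)(1-b^2)}{|1-bz|^2}\le\frac CQ.$$
Since $\coth w\le1+3e^{-2w}$, condition (ii) holds with $d=1$ and
$$B=C_w\,Q\,\kappa\,(1+\varepsilon\sqrt k)\,(k/\varepsilon)^{12e^{-w}}.$$

Both $K$ and $\kappa$ are $O(k)$, so $\lambda\le C_w+Cw^{-1}\log(k/\varepsilon)$. When $C_w\varepsilon\le1/2$, Lemma 6.1 yields
$$\Gamma_{2C_w\varepsilon}(f)\le C_w\,\kappa\,(1+\varepsilon\sqrt k)\,(k/\varepsilon)^{C/w}\log N.$$
It remains to take $w=C/\theta$. ∎

## A Fixed Polynomials and Chebyshev Polynomials

*Proof of Corollary 2.5.* An interior zero or a multiple zero at $\pm1$ makes $K(f)$ infinite. Lemma 5.2 then gives $s_\varepsilon(f,n)>n/100$.

Otherwise, multiply $f$ by the identity
$$1=\tfrac14(1+x)^2(2-x)+\tfrac14(1-x)^2(2+x).$$
Expand the two resulting terms by (5) and its reflection. This gives $f=u-v$ exactly, with
$$u+v\le O_f(1-x^2)+\tfrac12f(1)(1+x)+\tfrac12f(-1)(1-x).$$
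By the assumption on the zeros, the right side is $O_f(f)$. Theorem 2.1(a) completes the proof. ∎

**Proposition A.1.** Let $T_N$ be the Chebyshev polynomial of degree $N$. Then $s_{1/8}(2+T_N,n)\ge c\min\{2^{cN},\,n/\log^2n\}$ for all $n\ge2$.

*Proof.* If $P$ approximates $2+T_N$ on $I_0$ with relative error at most $1/4$, then $|P-2-T_N|\le3/4$ there. So $P-2$ alternates in sign at the extrema of $T_N$ in $I_0$, and there are at least $cN-1$ of these. Hence $d_{1/4}(2+T_N)\ge cN-1$, and Theorem 2.1(b) applies. ∎
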